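# On the Exact Distribution of Power Sums of Random Dirichlet Jumps

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $W_q=\sum_j\gamma_j^q$, where the $\gamma_j$ are the jumps of a Dirichlet process; $W_2$ is the homozygosity of population genetics. For every real $q>1$ we find the distribution function of $W_q$, as a finite sum of integrals involving one function of Dickman type. The tool is a duality between two Poisson–Dirichlet laws with different parameters, which for $q=2$ also gives an exact formula throughout the two-parameter family. For that family, and all $q>1$, we prove that the density is real analytic between the points $k^{1-q}$, $k=1,2,\ldots$, and singular at each of them, with explicit exponent and constant. This establishes and sharpens a picture put forward by Derrida and Flyvbjerg in 1987. In the Dirichlet case we also prove that joint laws of analytic sums over the jumps have analytic densities outside an explicit critical set.

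KEY WORDS: *Dickman function, Dirichlet process, frequency spectrum, homozygosity, Poisson–Dirichlet distribution, Stieltjes transform.*

## 1. Introduction and summary

The Dirichlet process of Ferguson (1973) is a random discrete distribution, and much of its behaviour is decided by the sizes $\gamma_1,\gamma_2,\ldots$ of its jumps. When ranked, these follow Kingman's (1975) Poisson–Dirichlet law, which depends only on the strength parameter $a$. Two common summaries are the largest jump and the power sums

$$W_q=\sum_{j=1}^\infty\gamma_j^q,\qquad q>1.$$

The variable $W_2$ is the homozygosity of genetics, Simpson's index in ecology, and the participation ratio of statistical physics.

The law of the largest jump has long been known as a finite sum of integrals; see Watterson (1976) and Griffiths (1988). Less is known about $W_q$. Hjort and Ongaro (2003) characterise it through a Laplace transform and a stochastic equation, and they show that its density is what is needed for Dirichlet means with normal or stable base measure. The distribution of the homozygosity has been studied by Stewart (1976), Higgs (1995) and Eriksson, Haubold and Mehlig (2001), among others. Limit theorems for large or small $a$ are given by Joyce, Krone and Kurtz (2002), Dawson and Feng (2006) and Feng (2009). For normalised stable jumps, Logan, Mallows, Rice and Shepp (1973) obtained the law of $W_2^{-1/2}$ as an integral of parabolic cylinder functions.

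Derrida and Flyvbjerg (1987) discovered that the density of $W_2$ has an unusual shape. For randomly broken intervals, random maps and mean field spin glasses, they argued from simulations and formal calculations that it is singular at every point $1/k$. We know of no rigorous proof of this, nor of regularity between these points.

This paper supplies both an exact distribution and the singularity structure. For the Dirichlet homozygosity the first result reads

$$\Pr\{W_2>w\}=\frac1\pi\int_w^1\Big(1-\frac wy\Big)^{(a-1)/2}\,\mathrm E^*\Big[\sin(\tfrac12\pi N_y)\prod_j|1-\gamma_j/y|^{-1/2}\Big]\frac{\mathrm dy}{y}. \tag{1.1}$$

Here $\mathrm E^*$ refers to a Dirichlet process of strength $a/2$, and $N_y$ is its number of jumps above $y$. Since $N_y<1/y$, the right-hand side reduces to a finite sum. As with the largest jump, the answer is not elementary: it involves one special function, which solves a delay equation. The second result implies that the density of $W_2$ is analytic between the points $1/k$ and has a singularity of exponent $a+(k-3)/2$ at $1/k$.

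Section 2 collects the representations we need, for the two-parameter family, which contains the Dirichlet and spin glass cases. Section 3 proves the duality and inverts it. Section 4 gives the exact distributions, for all $q>1$ in the Dirichlet case and for $q=2$ in general. Section 5, which is independent of Sections 3 and 4, determines the singularities for all parameters and all $q>1$. Section 6 treats general analytic sums over Dirichlet jumps, and Section 7 has some concluding remarks.

## 2. Representations of the jumps

*2.1. Stick-breaking.* Let $0\le\sigma<1$ and $a>-\sigma$, and write $a_n=a+n\sigma$. Take independent variables $B_1,B_2,\ldots$, where $B_{n+1}$ has the Beta density

$$\beta_n(x)=c_nx^{-\sigma}(1-x)^{a_{n+1}-1},\qquad c_n=\frac{\Gamma(1+a_n)}{\Gamma(1-\sigma)\Gamma(a_{n+1})}.$$

We call $\gamma_j=B_j\prod_{i<j}(1-B_i)$ the $\mathrm{PD}(\sigma,a)$ jumps. The Dirichlet process is the case $\sigma=0$. The jumps are almost surely distinct, sum to one, and are in size-biased order; see Pitman and Yor (1997). Removing the first jump gives

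$$W_q=B_1^q+(1-B_1)^qW_q', \tag{2.1}$$

where $W_q'$ is independent of $B_1$ and is the power sum of $\mathrm{PD}(\sigma,a+\sigma)$ jumps.

*2.2. The frequency spectrum.* After $k$ jumps have been singled out, let $\tilde\gamma$ denote the remaining ones, ranked and rescaled to have sum one. Size-biased order gives, for measurable $h\ge0$,

$$\mathrm E\sum_{\substack{i_1,\ldots,i_k\\ \text{distinct}}}h(\gamma_{i_1},\ldots,\gamma_{i_k};\tilde\gamma)=c_0\cdots c_{k-1}\int\frac{(1-x_1-\cdots-x_k)^{a_k-1}}{(x_1\cdots x_k)^{1+\sigma}}\,\mathrm Eh(x;\gamma')\,\mathrm dx. \tag{2.2}$$

The integral is over the simplex, and $\gamma'$ is a ranked $\mathrm{PD}(\sigma,a_k)$ sequence. See Hjort and Ongaro (2003, Proposition 5.1) for the argument and Handa (2009) for the two-parameter spectrum.

LEMMA 2.1. *Let $r>\sigma$ and $h(z)=1+\sum_{n\ge1}h_nz^n$, with $h_n\ge0$. For $n\ge1$, the coefficient of $z^n$ in $\mathrm E\prod_jh(z\gamma_j^r)$ is*

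$$\frac{\Gamma(1+a)}{\Gamma(a+rn)}\sum_{k=1}^n\frac{a_1\cdots a_{k-1}}{k!}\sum_{\substack{n_1+\cdots+n_k=n\\ n_i\ge1}}\ \prod_{i=1}^k\frac{h_{n_i}\Gamma(rn_i-\sigma)}{\Gamma(1-\sigma)}. \tag{2.3}$$

PROOF. Multiply out the product, apply (2.2), and evaluate the Dirichlet integrals. ■

Below, $*$ denotes convolution on $(0,\infty)$, and $C$ is a constant that may change from line to line.

LEMMA 2.2. *Suppose that $r=1$, or that $\sigma=0$ and $r>0$. Let $\omega(x)=Cx^r|1-x|^{-1/2}$. Then $M(v)=\mathrm E\prod_j\{1+\omega(v\gamma_j)\}$ is locally integrable on $[0,\infty)$, and bounded on compact sets not containing $1$.*

PROOF. Let $v\le v_0$. The factors with $v\gamma_j\le\frac12$ have product at most $\prod_j(1+C\gamma_j^r)$. This has finite mean under each $\mathrm{PD}(\sigma,a_k)$. Indeed, it is bounded if $r=1$, and if $\sigma=0$ its mean is $\sum_k\{Ca\Gamma(r)\}^k\Gamma(a)/\{k!\,\Gamma(a+kr)\}$.

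There are fewer than $2v_0$ other factors. Multiply these out and use (2.2). The term with $k\ge1$ chosen jumps is at most $C(\omega_0^{*k}*x^{a_k-1})(v)$, where $\omega_0(x)=|1-x|^{-1/2}I\{x>\frac12\}$. For $k=1$ this is locally integrable, and locally bounded away from $v=1$. For $k\ge2$ it is locally bounded by Young's inequality, since locally $\omega_0\in L^p$ for all $p<2$ and $x^{a_k-1}\in L^p$ for some $p>1$. ■

*2.3. A binomial kernel.* Given $q>1$, write from now on $r=q-1$ and $\kappa=q^q/r^r$. Put

$$A(\phi)=\frac{\sin^q\phi}{\kappa\sin(\phi/q)\sin^r(r\phi/q)},\qquad K(z)=\frac1\pi\int_0^\pi\frac{\mathrm d\phi}{1-zA(\phi)}.$$

Let $U$ be uniform on $(0,\pi)$ and let $E$ be an independent standard exponential variable. By Kanter (1975), $\kappa A(U)E^r$ is the reciprocal of a positive stable variable with Laplace transform $\exp(-s^{1/q})$. Its $n$th moment is therefore $\Gamma(1+qn)/n!$, so that

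$$K(z)=\sum_{n=0}^\infty\frac{\Gamma(1+qn)}{n!\,\Gamma(1+rn)}\Big(\frac z\kappa\Big)^n\quad\text{for }|z|<1; \tag{2.4}$$

see also Młotkowski and Penson (2014). For $q=2$ one has $K(z)=(1-z)^{-1/2}$.

The series for $\log(\sin\phi/\phi)$ shows that $\log A$ is a power series in $\phi^2$ with zero constant term and all other coefficients negative. Hence $A(U)$ has a density equal to $(1-x)^{-1/2}$ times a function analytic on $(0,1]$. The Cauchy integral $K$ is thus holomorphic off $[1,\infty)$, has continuous boundary values on $(1,\infty)$, and is $O(|1-z|^{-1/2})$ near $1$. In particular, for $x$ in any bounded range,

$$\sup_{|z|=x^r}|K(z)-1|\le Cx^r|1-x|^{-1/2}. \tag{2.5}$$

## 3. A duality between two sets of jumps

*3.1. The duality.* A Stieltjes transform of suitable order turns the power sum into a product over the jumps of another process.

PROPOSITION 3.1. *In each of the following two cases,*

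$$\mathrm E(1-zW_q)^{-\lambda}=\mathrm E^*\Pi(z)\quad\text{for }|z|<1. \tag{3.1}$$

(i) *Let $q=2$, with $\lambda=(1+a)/2$ and $\tau=(1-\sigma)/2$. Under $\mathrm E^*$ the jumps are $\mathrm{PD}(\sigma/2,a/2)$, and $\Pi(z)=\prod_j(1-z\gamma_j)^{-\tau}$.*

(ii) *Let $\sigma=0$ and $q>1$, with $\lambda=a/q$ and $b=ar/q$. Under $\mathrm E^*$ the jumps are $\mathrm{PD}(0,b)$, and $\Pi(z)=\prod_jK(zZ\gamma_j^r)$. Here $Z=\kappa Y^r(1-Y)\le1$, with $Y$ an independent $\mathrm{Beta}(b,\lambda)$ variable.*

PROOF. All coefficients are nonnegative, so it suffices to compare those of $z^n$. Write $(x)_s=\Gamma(x+s)/\Gamma(x)$. The coefficient on the left is $(\lambda)_n\mathrm EW_q^n/n!$. Moreover $\mathrm EW_q^n/n!$ is given by (2.3) with exponent $q$ and $h=\exp$. Let $S_n$ be the double sum in that expression.

(i) Use (2.3) for the dual jumps, with exponent $1$ and $h_n=(\tau)_n/n!$. The duplication formula gives

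$$(1-\sigma)_{2n-1}=2^{2n-1}(\tau)_n(1-\sigma/2)_{n-1},\qquad(1+a)_{2n-1}=2^{2n-1}(\lambda)_n(1+a/2)_{n-1}.$$

By the first identity, the $i$th factor in the dual sum is $2^{1-2n_i}$ times the corresponding factor in $S_n$. The product $a_1\cdots a_{k-1}$ is multiplied by $2^{1-k}$. The dual coefficient is therefore $2^{1-2n}S_n/(1+a/2)_{n-1}$. By the second identity this equals $(\lambda)_nS_n/(1+a)_{2n-1}$, as required.

(ii) Use (2.3) with exponent $r$ and the coefficients $h_n$ of (2.4). These satisfy $b\,h_n\Gamma(rn)=a\kappa^{-n}\Gamma(qn)/n!$. The coefficient of $z^n$ in $\mathrm E^*\prod_jK(z\gamma_j^r)$ is consequently

$$\kappa^{-n}\frac{(a)_{qn}}{(b)_{rn}}\,\frac{\mathrm EW_q^n}{n!}.$$

Multiplication by $\mathrm EZ^n=\kappa^n(b)_{rn}(\lambda)_n/(a)_{qn}$ gives the result. ■

*3.2. Inversion.* The contour method below is the classical one for generalised Stieltjes transforms (Sumner, 1949), whose inversion also underlies Cifarelli and Regazzini (1990). The point of (3.1) is that the boundary values of $\Pi$ can be read off factor by factor.

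LEMMA 3.1. *In both cases of Proposition 3.1, and for $0<w<1$,*

$$\Pr\{W_q>w\}=\frac1\pi\int_1^{1/w}(1-wt)^{\lambda-1}\,\mathrm E^*\operatorname{Im}\Pi(t+i0)\,\frac{\mathrm dt}t. \tag{3.2}$$

*The integral and the expectation converge absolutely, jointly.*

PROOF. Put $M_1(t)=\mathrm E^*\sup_{|z|=t}|\Pi(z)|$, and let $M$ be as in Lemma 2.2 for the dual jumps. On bounded ranges of $t$ we have $M_1(t)\le M(t)$ in case (i). In case (ii), (2.5) gives $M_1(t)\le\mathrm EM((tZ)^{1/r})$, and $Z$ has a continuous density on $(0,1)$. In both cases $M_1$ is locally integrable on $[0,\infty)$ and locally bounded on $(1,\infty)$.

By the mean value property, the supremum of $|\Pi|$ over any compact subset of $\mathbf C\setminus[1,\infty)$ then has finite mean. So $\mathrm E^*\Pi$ is holomorphic there, and (3.1) extends to the whole cut plane.

For $x>0$ with $x\ne1$,

$$\frac1{2\pi i}\oint_{|\zeta|=1}(1-\zeta)^{\lambda-1}(1-x\zeta)^{-\lambda}\frac{\mathrm d\zeta}\zeta=I\{x<1\}.$$

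For $x<1$ this is the residue at zero. For $x>1$ the jumps of the two powers across $(1,\infty)$ cancel, so the integrand is holomorphic outside the circle, and it is $O(|\zeta|^{-2})$ at infinity.

The integral of the absolute value is $O(1+|\log|1-x||)$, and $\mathrm E|\log|1-vW_q||$ is finite for almost every $v>1$. For such $v$, Fubini's theorem gives

$$\Pr\{vW_q<1\}=\mathrm E^*\frac1{2\pi i}\oint_{|z|=v}(1-z/v)^{\lambda-1}\Pi(z)\frac{\mathrm dz}z.$$

Almost surely, $\Pi$ has finitely many singular points on $[1,v]$, none equal to $v$, and each is of order at most $\frac12$ because the jumps are distinct. We may therefore shrink the circle onto the origin and the slit $[1,v]$. The normalised contour integral becomes

$$1-\frac1\pi\int_1^v(1-t/v)^{\lambda-1}\operatorname{Im}\Pi(t+i0)\frac{\mathrm dt}t.$$

The bounds on $M_1$ justify taking expectations, which proves (3.2) for almost all $w=1/v$. They also make its right-hand side continuous. The left-hand side is monotone, so (3.2) holds for every $w$. ■

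## 4. The exact distribution of the power sums

*4.1. The homozygosity.* Let $N_y$ be the number of jumps exceeding $y$.

THEOREM 4.1. *For $\mathrm{PD}(\sigma,a)$ jumps, with $\tau=(1-\sigma)/2$ and $0<w<1$,*

$$\Pr\{W_2>w\}=\frac1\pi\int_w^1\Big(1-\frac wy\Big)^{(a-1)/2}\mathrm E^*\Big[\sin(\pi\tau N_y)\prod_j|1-\gamma_j/y|^{-\tau}\Big]\frac{\mathrm dy}y,$$

*where the jumps under $\mathrm E^*$ are $\mathrm{PD}(\sigma/2,a/2)$.*

PROOF. In case (i), each jump above $1/t$ contributes the phase $e^{i\pi\tau}$ to $\Pi(t+i0)$. Put $t=1/y$ in (3.2). ■

*4.2. A finite formula for Dirichlet jumps.* Now let $\sigma=0$ and $b=ar/q$. The natural variable is the effective number of types, $H_q=W_q^{-1/r}$, which equals $k$ for $k$ equal jumps. Define

$$\chi(x)=K(x^r+i0),\qquad\ell(x)=\frac{\chi(x)I\{x>1\}}x,\qquad\eta(x)=\frac{\chi(x)I\{x<1\}-1}x.$$

Both $\ell$ and $\eta$ are locally integrable, by (2.5). Our special function is

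$$\rho=\sum_{k=0}^\infty\frac{b^k}{k!}\,\eta^{*k}*x^{b-1}. \tag{4.1}$$

The series converges in $L^1$ on bounded intervals. Multiplication by the variable is a derivation for convolution, and $x^b=b\,(1*x^{b-1})$. Hence

$$v\rho(v)=b\int_0^{\min(1,v)}\chi(x)\rho(v-x)\,\mathrm dx,\qquad\text{with }\rho(v)\sim v^{b-1}\text{ as }v\to0. \tag{4.2}$$

With $\chi$ replaced by $1$, this is the Dickman-type equation that governs the largest jump. Finally, let

$$\Psi(y)=\frac{r\,\Gamma(a)}{\Gamma(b)\Gamma(a/q)}\int\{x^r(1-x)-y^r/\kappa\}^{a/q-1}x^{r-1}\,\mathrm dx\quad\text{for }0<y<1,$$

integrating over those $x\in(0,1)$ for which the expression in braces is positive.

THEOREM 4.2. *For the jumps of a Dirichlet process of strength $a>0$, and all real $q>1$ and $h>1$,*

$$\Pr\{H_q\le h\}=\frac1\pi\sum_{1\le k<h}\frac{b^k}{k!}\int_k^h\Psi(v/h)\,v^{-b}\operatorname{Im}(\ell^{*k}*\rho)(v)\,\mathrm dv. \tag{4.3}$$

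PROOF. Let $g(v)=\mathrm E^*\prod_j\chi(v\gamma_j)$, for $\mathrm{PD}(0,b)$ jumps. It is real for $v<1$. In case (ii) of Lemma 3.1, condition on $Z$ and substitute $w=h^{-r}$ and $t=v^r/Z$. This gives

$$\Pr\{H_q\le h\}=\frac1\pi\int_1^h\Psi(v/h)\operatorname{Im}g(v)\frac{\mathrm dv}v,$$

because inserting the density of $Y$ shows that $r\,\mathrm E[(1-y^r/Z)^{a/q-1}I\{Z>y^r\}]=\Psi(y)$.

Next write each factor of the product as $1+(\chi-1)$, multiply out, and use (2.2). Lemma 2.2 justifies this for $v\ne1$. Since $(\chi(x)-1)/x=\eta(x)+\ell(x)$, we obtain, for almost all $v$,

$$v^{b-1}g(v)=\sum_{k\ge0}\frac{b^k}{k!}\{(\eta+\ell)^{*k}*x^{b-1}\}(v)=\sum_{k\ge0}\frac{b^k}{k!}(\ell^{*k}*\rho)(v).$$

The term $k=0$ is real, and $\ell^{*k}$ vanishes below $k$. ■

REMARK 4.1. For $q=2$ we have $\Psi(y)=(1-y)^{(a-1)/2}$ and $\ell=i\ell_0$, where $\ell_0(x)=x^{-1}(x-1)^{-1/2}I\{x>1\}$. Only odd terms survive:

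$$\Pr\{W_2\ge1/h\}=\frac1\pi\sum_{\substack{1\le k<h\\ k\text{ odd}}}(-1)^{(k-1)/2}\frac{(a/2)^k}{k!}\int_k^h\Big(1-\frac vh\Big)^{(a-1)/2}v^{-a/2}(\ell_0^{*k}*\rho)(v)\,\mathrm dv.$$

Here $\rho$ solves (4.2) with $b=a/2$ and $\chi(x)=(1-x)^{-1/2}$. A single term thus gives the law of the homozygosity on $[\frac13,1]$, and two terms give it on $[\frac15,1]$. ■

## 5. The singularities of the density

*5.1. The result.* We return to general $(\sigma,a)$. For $k=1,2,\ldots$, put

$$w_k=k^{1-q},\qquad e=e_k=a+k\sigma+\tfrac12(k-3).$$

Note that $e>-1$. Write $\delta_+^e=|\delta|^eI\{\delta>0\}$ and $\delta_-^e=|\delta|^eI\{\delta<0\}$, and define

$$s_k(\delta)=\begin{cases}(-1)^{(k-1)/2}\,\delta_-^e,&k\text{ odd},\\ (-1)^{k/2}\,\{\delta_+^e+\cos(\pi e)\,\delta_-^e\}/\sin(\pi e),&k\text{ even},\ e\text{ not an integer},\\ (-1)^{k/2}\,\pi^{-1}(-\delta)^e\log|\delta|,&k\text{ even},\ e\text{ an integer}.\end{cases}$$

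THEOREM 5.1. *Let $0\le\sigma<1$, $a>-\sigma$ and $q>1$. Then $W_q$ has a density $p$ that is real analytic on every interval $(w_{k+1},w_k)$. For each $k\ge1$ and each positive $\alpha<\min(q-1,1-\sigma)$, there is a polynomial $P_k$ such that*

$$p(w_k+\delta)=P_k(\delta)+\frac{D_k(a)}{\Gamma(1+e_k)}\,s_k(\delta)+O(|\delta|^{e_k+\alpha})\quad\text{as }\delta\to0, \tag{5.1}$$

*where*

$$D_k(a)=\frac{\Gamma(1+a)\,a_1\cdots a_{k-1}}{k!\,\Gamma(1-\sigma)^k}\;k^{k(1+\sigma)-1/2}\Big\{\frac{2\pi k^{q-2}}{q(q-1)}\Big\}^{(k-1)/2}\Big(\frac{k^{q-1}}q\Big)^{a+k\sigma}. \tag{5.2}$$

*Since $D_k(a)>0$, the density fails to be infinitely differentiable at every $w_k$.*

That (2.1) carries a singularity from one point to the next is the idea of Derrida and Flyvbjerg (1987). Turning it into a proof is not a direct induction. The density at $w$ depends on the law of $W_q'$ near $w$ itself and on all of $(0,w)$, and for $\sigma>0$ the parameter changes at every step. The next three subsections deal with this.

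*5.2. Splitting the stochastic equation.* The map $x\mapsto x^q+(1-x)^qu$ is strictly convex for $u\ge0$, so (2.1) shows that $W_q$ has a density. Let $p_n$ be this density under $\mathrm{PD}(\sigma,a_n)$, taken as zero outside $(0,1)$. For almost all $w\in(0,1)$,

$$p_n(w)=\int_0^1\frac{\beta_n(x)}{(1-x)^q}\,p_{n+1}(u(x,w))\,\mathrm dx,\qquad u(x,w)=\frac{w-x^q}{(1-x)^q}. \tag{5.3}$$

We have $\partial_xu=q(w-x^r)/(1-x)^{q+1}$. Thus $u$ rises from $w$ to a nondegenerate maximum at $x_*=w^{1/r}$, and then falls to $-\infty$. The maximum value is

$$\Lambda(w)=(w^{-1/r}-1)^{-r},\qquad\text{with }\Lambda'(w)=(1-x_*)^{-q}.$$

In particular $\Lambda(w_k)=w_{k-1}$ for $k\ge2$.

Fix $w^\circ\in(0,1)$. For $\varepsilon>0$ put $u_1=w^\circ+\varepsilon$ and $J=(w^\circ-\varepsilon,u_1)$, and consider the sector

$$\Delta=\{w\in\mathbf C:\ 0<|u_1-w|<2\varepsilon,\ |\arg(u_1-w)|<\pi/4\}.$$

LEMMA 5.1. *Let $u'<\Lambda(w^\circ)$ be sufficiently close to $\Lambda(w^\circ)$. For all small $\varepsilon$ and all $n\ge0$,*

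$$p_n=T_np_{n+1}+F_n+R_n\quad\text{a.e. on }J,$$

*where the following hold, with $C$ and the neighbourhoods independent of $n$ and $\varepsilon$.*

(a) *The operator $T_n$ is given by*

$$T_n\varphi(w)=c_n\int_w^{u_1}(u-w)^{-\sigma}L_n\big(w,u-w,(u-w)^r\big)\varphi(u)\,\mathrm du.$$

*Here $L_n$ is holomorphic near $(w^\circ,0,0)$, and $|L_n(w,t,t^r)|\le C$ there when $|\arg t|\le\pi/4$.*

(b) *The term $F_n$ is given by*

$$F_n(w)=\int_{u'}^{\Lambda(w)}\{\Lambda(w)-u\}^{-1/2}Q_n(w,\Lambda(w)-u)\,p_{n+1}(u)\,\mathrm du.$$

*Here $Q_n$ is holomorphic and bounded by $C^{n+1}$ near $(w^\circ,0)$, and*

$$Q_n(w,0)=\beta_n(x_*)(1-x_*)^{-q}\{2/|\partial_x^2u(x_*,w)|\}^{1/2}.$$

(c) *The function $R_n$ is holomorphic in $\Delta$, with $|R_n(w)|\le C^{n+1}|u_1-w|^{-\sigma}$.*

PROOF. On a monotone branch of $u$, changing variable from $x$ to $u$ in (5.3) produces the weight

$$\frac{c_nx^{-\sigma}(1-x)^{a_{n+1}}}{q\,|w-x^r|}. \tag{5.4}$$

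Note that $c_n\le C(n+1)^{1-\sigma}$.

Near $x=0$ put $t=u-w$, $x=ty$ and $s=t^r$. The equation for $x$ becomes

$$1=w\,\frac{(1-ty)^{-q}-1}t-s\,y^q(1-ty)^{-q}.$$

Regard $s$ as a separate variable. At $t=s=0$ the equation is $qwy=1$, so there is a holomorphic solution $y(w,t,s)$ near $(w^\circ,0,0)$. The weight (5.4) is then $c_nt^{-\sigma}L_n$, with

$$L_n=\frac{y^{-\sigma}(1-ty)^{a_{n+1}}}{q(w-sy^r)}.$$

On a small enough neighbourhood, $|\arg t|\le\pi/4$ implies $|1-ty|\le1$. This gives (a) for the part of the rising branch with $u<u_1$.

Fix $u_0>w^\circ$ so close to $w^\circ$ that this description is valid up to $u_0$, and take $\varepsilon$ so small that $u_1<u_0$. For $u\in[u_1,u_0]$ and $w\in\Delta$ we have $|\arg(u-w)|\le\pi/4$ and $|u-w|\ge|u_1-w|$. As $p_{n+1}$ is a probability density, this part of the integral has the properties in (c).

On the rising branch with $u_0\le u\le u'$, and on the falling branch with $0\le u\le u'$, the point $x$ stays away from $0$, $x_*$ and $1$. There (5.4) extends holomorphically in $w$ to a fixed disc, with bound $C^{n+1}$ uniformly in $u$. These parts also go into $R_n$.

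On the remaining part, where $u>u'$, use a holomorphic coordinate $\xi$ with $u=\Lambda(w)-\xi^2$. Adding the contributions of $\xi$ and $-\xi$ gives (b). ■

With $G_n=F_n+R_n$, iteration gives, almost everywhere on $J$,

$$p_n=\sum_{j=0}^{N-1}T_n\cdots T_{n+j-1}G_{n+j}+T_n\cdots T_{n+N-1}\,p_{n+N}. \tag{5.5}$$

*5.3. Proof of analyticity.* Call a point *regular* if all the $p_n$ have versions extending holomorphically to one common disc about it, with $|p_n|\le C^{n+1}$ there. Points above $1$ are regular. Any $w^\circ\in(0,1)$ other than the $w_k$ is taken above $1$ by finitely many applications of $\Lambda$. It is therefore enough to show that $w^\circ$ is regular whenever $\Lambda(w^\circ)$ is.

Choose $u'$ inside the disc about $\Lambda(w^\circ)$. Integrating along the segment from $u'$ to $\Lambda(w)$ shows that $F_n$ is holomorphic and bounded by $C^{n+1}$ on a fixed disc about $w^\circ$. Thus $G_n$ is holomorphic in $\Delta$ and satisfies the bound in (c).

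Define $T_n$ on $\Delta$ by integrating along the segment from $w$ to $u_1$. It preserves holomorphy for functions with such a bound. On each ray from $u_1$ it is dominated by $C(n+1)^{1-\sigma}$ times fractional integration of order $1-\sigma$. Now

$$\{(n+1)\cdots(n+j)\}^{1-\sigma}\le2^{n+j}(j!)^{1-\sigma},$$

and by Stirling's formula the gamma function arising from $j$ such fractional integrations cancels $(j!)^{1-\sigma}$, up to a factor $C^{j+1}$. Hence the $j$th term of the sum in (5.5) is bounded on $\Delta$ by

$$C^{n+j+1}|u_1-w|^{(j+1)(1-\sigma)-1}.$$

Likewise, the last term of (5.5) has $L^1(J)$ norm at most $C^{n+N}(2\varepsilon)^{N(1-\sigma)}$.

The constant $C$ does not depend on $\varepsilon$, so we may arrange that $C(2\varepsilon)^{1-\sigma}<1$. The last term then tends to zero, and the series converges on $\Delta$. On a small disc about $w^\circ$ its sum is holomorphic, with a bound exponential in $n$. So $w^\circ$ is regular. ■

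*5.4. Proof of the expansion.* For $s>-1$, let $\mathcal O(s)$ be the class of integrable functions which, almost everywhere near zero, equal a polynomial plus $O(|\delta|^s)$.

LEMMA 5.2. *Let $\mu>0$, and let $L(\delta,t)$ be smooth for $t>0$, with $|\partial_\delta^i\partial_t^jL|\le C_{ij}t^{\mu-1-j}$ for all $i,j$. If $\varphi\in\mathcal O(s)$, then $\int_\delta^\varepsilon L(\delta,u-\delta)\varphi(u)\,\mathrm du$ belongs to $\mathcal O(s')$ for every $s'<s+\mu$. The same holds for the mirror image operator, which integrates to the left of $\delta$.*

PROOF. A polynomial $\varphi$ gives a function smooth near zero, as is seen by substituting $u=\delta+t$. So does an integrable $\varphi$ that vanishes near zero. We may thus assume $|\varphi(u)|\le|u|^s$. By lowering $s$ slightly we may also assume that $s+\mu$ is not an integer.

The range $|u|\le2|\delta|$ contributes $O(|\delta|^{s+\mu})$. For $u>2|\delta|$, expand the kernel in powers $\delta^j$ with $0\le j<N$, where $N$ is the least nonnegative integer above $s+\mu$. The coefficients are $O(u^{\mu-1-j})$, so they can be integrated against $\varphi$ down to $u=0$, at a total cost of $O(|\delta|^{s+\mu})$. The remainder is $O(|\delta|^Nu^{\mu-1-N})$ and also contributes $O(|\delta|^{s+\mu})$. ■

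For $\nu>0$ let $E_{\nu,0}(\delta)=\delta_-^{\nu-1}/\Gamma(\nu)$. For $m>0$ let $E_{\nu,m}$ be its fractional integral of order $m$ from $-1$:

$$E_{\nu,m}(\delta)=\frac1{\Gamma(\nu)\Gamma(m)}\int_0^1x^{\nu-1}(x+\delta)_+^{m-1}\,\mathrm dx.$$

We claim that, with $\nu=a+k\sigma$,

$$E_{\nu,(k-1)/2}(\delta)-s_k(\delta)/\Gamma(1+e)\quad\text{is analytic at zero}. \tag{5.6}$$

For fixed $\nu$, one ordinary integration passes from $k$ to $k+2$, and $k=1$ is the definition. For $k=2$, where $e=\nu-\frac12$, first take $\nu<\frac12$ and write $\int_0^1=\int_0^\infty-\int_1^\infty$. The first part is a Beta integral, and for $0<|\delta|<1$ we obtain

$$E_{\nu,1/2}(\delta)=-\frac{\delta_+^e+\cos(\pi e)\delta_-^e}{\sin(\pi e)\,\Gamma(1+e)}-\frac1{\sqrt\pi\,\Gamma(\nu)}\sum_{j\ge0}\binom{-1/2}j\frac{\delta^j}{j-e}.$$

This continues analytically to all $\nu>0$. At integer $e$ the two poles cancel and leave the logarithmic term. This proves (5.6).

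We now prove (5.1) by induction on $k$, for all $a$ simultaneously.

Let $k=1$ and $\nu=a+\sigma$. If $W_q$ is close to $1$, there is exactly one jump $1-x$ with $x<\frac12$. By (2.2), $x$ has density $c_0(1-x)^{-1-\sigma}x^{\nu-1}$ on this event, and

$$1-W_q=1-(1-x)^q-x^qW',$$

with $W'\in(0,1)$ independent of $x$. The right-hand side increases in $x$, with derivative $q+O(x^{\min(1,r)})$ uniformly in $W'$. Hence

$$p(1+\delta)=c_0q^{-\nu}\delta_-^{\nu-1}\{1+O(|\delta|^{\min(1,r)})\},$$

which is (5.1) for $k=1$.

Let $k\ge2$ and $\nu=a+k\sigma$, and use Lemma 5.1 at $w^\circ=w_k$. By the induction hypothesis and (5.6),

$$p_1(w_{k-1}+t)-D_{k-1}(a+\sigma)E_{\nu,(k-2)/2}(t)\in\mathcal O(e-\tfrac12+\alpha).$$

In $F_0$, use the coordinates $y=\Lambda(w)-w_{k-1}$ and $t=u-w_{k-1}$. Write

$$Q_0=Q_0(w_k,0)+tQ'+(y-t)Q'',$$

with $Q'$ and $Q''$ analytic. By Lemma 5.2, the last two terms contribute elements of $\mathcal O(s)$ for every $s<e+1$. The first term acts as $\sqrt\pi\,Q_0(w_k,0)$ times fractional integration of order $\frac12$. Changing the lower limit of that integral adds only a function smooth near zero. Thus, modulo $\mathcal O(e+\alpha)$,

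$$F_0=\sqrt\pi\,Q_0(w_k,0)\,D_{k-1}(a+\sigma)\,E_{\nu,(k-1)/2}(y).$$

With $\delta=w-w_k$ we have $y=\Lambda'(w_k)\delta+O(\delta^2)$. So $F_0$ has an expansion of the form (5.1), with constant equal to $D_{k-1}(a+\sigma)$ times

$$\sqrt\pi\,Q_0(w_k,0)\Lambda'(w_k)^e=c_0k^\sigma\Big\{\frac{2\pi k^{q-2}}{q(q-1)}\Big\}^{1/2}\Big(\frac k{k-1}\Big)^{q\nu+q(k-2)/2+1/2-a-\sigma}.$$

Here we used $x_*=1/k$ and $|\partial_x^2u|=qr\,x_*^{q-2}(1-x_*)^{-q-1}$. By (5.2), this factor is exactly $D_k(a)/D_{k-1}(a+\sigma)$.

It remains to show that everything else in (5.5), with $n=0$, lies in $\mathcal O(e+\alpha)$. Each $R_j$ is analytic at $w_k$. The argument just given applies to each $F_j$, with exponent $e+j\sigma\ge e$, so $G_j\in\mathcal O(s)$ for all $s<e$. Each $T_j$ satisfies Lemma 5.2 with $\mu=1-\sigma>\alpha$. The terms with $j\ge1$ therefore belong to $\mathcal O(e+\alpha)$.

Finally, any $N_0\ge1/(1-\sigma)$ consecutive operators $T_j$ take an integrable function to a bounded one. Each further operator raises the order by almost $1-\sigma$. For large $N$ the last term of (5.5) is thus in $\mathcal O(e+\alpha)$ as well. This gives (5.1) almost everywhere, and by Section 5.3 for all small $\delta\ne0$. ■

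*5.5. Illustrations.* For every $q>1$, the density is unbounded at $1$ exactly when $a+\sigma<1$. It is unbounded at $2^{1-q}$ exactly when $a+2\sigma\le\frac12$, and it has a cusp-shaped local maximum there when $\frac12<a+2\sigma<1$. It is continuous at all $w_k$ with $k\ge3$. In particular, the Dirichlet homozygosity is never unimodal for $a<1$.

For $q=2$ and $\sigma=0$, the constant simplifies to

$$D_k(a)=\Gamma(a)\,a^k\,\pi^{(k-1)/2}\,k^{k-1/2}\,(k/2)^a/k!.$$

The limit law for random maps has $a=\frac12$, and then $p(\frac12+\delta)\sim2^{-3/2}\log(1/|\delta|)$. The limit law for random permutations has $a=1$, and then the singular term at $\frac12$ is $-2\sqrt2\,\delta_+^{1/2}$.

## 6. General sums over the jumps

We now take $\sigma=0$ and consider $Y_f=\sum_jf(\gamma_j)$. Here $f$ takes values in $\mathbf R^d$, is real analytic on a neighbourhood of $[0,1]$, and has $f(0)=0$. There is no closed equation like (2.1) in this generality. We use instead the symmetric finite-dimensional approximation emphasised by Hjort and Ongaro (2003), together with a change of variables of the kind familiar from Malliavin calculus.

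Let $\mathcal K$ be the compact set of sequences $x_1\ge x_2\ge\cdots\ge0$ with sum at most one. To $x\in\mathcal K$ attach the probability measure

$$\mu_x=\sum_jx_j\delta_{x_j}+\Big(1-\sum_jx_j\Big)\delta_0.$$

It depends continuously on $x$, since $x_j\le1/j$. Put $Y(x)=\int t^{-1}f(t)\,\mu_x(\mathrm dt)$, and let $V(x)$ be the covariance matrix of $f'$ under $\mu_x$. The *critical set* is the compact set

$$\Sigma_f=\{Y(x):\ x\in\mathcal K,\ \det V(x)=0\}.$$

THEOREM 6.1. *For Dirichlet jumps of any strength $a>0$, and $f$ as above, the law of $Y_f$ restricted to $\mathbf R^d\setminus\Sigma_f$ has a real analytic density.*

PROOF. Take a closed ball $\mathcal B$ disjoint from $\Sigma_f$. By compactness, $V^{-1}$ is bounded on $\{x\in\mathcal K:Y(x)\in\mathcal B\}$.

Let $x=(x_1,\ldots,x_m)$ have the Dirichlet distribution with all parameters $a/m$. On this simplex,

$$Y=\sum_jf(x_j),\qquad V=\sum_jx_jf'(x_j)f'(x_j)^T-\bar f\bar f^T,\qquad\text{where }\bar f=\sum_jx_jf'(x_j).$$

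For $t\in\mathbf C^d$ consider the differential equation

$$\dot x_j=x_j\xi_j(x),\qquad\xi_j(x)=t^TV(x)^{-1}\{f'(x_j)-\bar f\}.$$

Since $\sum_j\dot x_j=t^TV^{-1}\bar f\,(1-\sum_jx_j)$, the flow preserves the hyperplane $\sum_jx_j=1$. On that hyperplane $\dot Y=t$.

Start from a real point with $Y(x)\in\mathcal B$. There is an $\varepsilon_0>0$, independent of $m$ and $x$, such that $f'$, $f''$ and $V^{-1}$ are uniformly bounded at all complex points $(x_je^{\zeta_j})$ with $\max_j|\zeta_j|\le\varepsilon_0$. At such points $\xi_j$ and $\partial_j\xi_j$ are $O(|t|)$, uniformly in $m$. Hence, for $t$ in a polydisc of radius $\varepsilon$ independent of $m$, the flow exists up to time one and is holomorphic in $t$.

The divergence of the vector field with respect to the density $\prod_jx_j^{a/m-1}$ on the hyperplane is

$$\frac am\sum_j\xi_j+\sum_jx_j\,\partial_j\xi_j+t^TV^{-1}\bar f.$$

This too is $O(|t|)$ uniformly in $m$. Let $\mathcal J_t(x)$ be the exponential of its integral along the trajectory. Then $\mathcal J_t$ is holomorphic in $t$, and $|\mathcal J_t|\le2$ if $\varepsilon$ is small enough.

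Let $h$ be smooth and supported in the concentric ball $\mathcal B'$ of half the radius. For small real $t$, the time-one map is a bijection from $\{Y\in\mathcal B'\}$ onto $\{Y\in\mathcal B'+t\}$, with inverse given by $-t$. Therefore

$$\mathrm Eh(Y-t)=\mathrm E\{h(Y)\mathcal J_t\}.$$

Cauchy's estimates now give, for every multi-index $n$,

$$|\mathrm E\,\partial^nh(Y)|\le2\,n!\,\varepsilon^{-|n|}\sup|h|.$$

As $m\to\infty$ the ranked coordinates converge in law to the ranked Dirichlet jumps (Kingman, 1975), so the same inequality holds for $Y_f$. Inside $\mathcal B'$, the $n$th distributional derivative of the law of $Y_f$ is thus a measure of total variation at most $2\,n!\,\varepsilon^{-|n|}$. By Sobolev's inequality, the law has a smooth density whose $n$th derivative is locally bounded by $C^{|n|+1}n!$. Such a function is real analytic. ■

If $d=1$ and $f$ is strictly convex, then $V(x)=0$ only when $\mu_x$ is a point mass. The critical set then consists of the points $kf(1/k)$ and their limit $f'(0)$.

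For the vector $(W_2,\ldots,W_{d+1})$, the matrix $V(x)$ is singular exactly when $\mu_x$ has at most $d$ atoms. The critical set is then a countable union of polynomial images of sets of dimension at most $d-1$, indexed by the multiplicities of the jump sizes.

## 7. Concluding remarks

*7.1. Random means.* Let $P$ be a Dirichlet process of strength $a$ whose base measure is symmetric stable of index $q\in(1,2]$. Hjort and Ongaro (2003, Section 7.1) note that $\int x\,\mathrm dP$ has the law of $XW_q^{1/q}$, where $X$ is an independent draw from the base measure. Theorem 4.2 supplies the mixing distribution.

The duality gives a second connection, in the opposite direction. Both sides of (3.1) in case (i) are moment generating functions. For $\sigma=0$ they show that

$$\chi^2_{a+1}\,W_2=_d\int x^2\,\mathrm dP^*,$$

where the factors on the left are independent and $P^*$ is a Dirichlet process of strength $a/2$ with standard normal base measure. This identity is in the spirit of the beta–gamma algebra surveyed by James, Roynette and Yor (2008).

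*7.2. Open questions.* Section 5.5 rules out unimodality of the Dirichlet homozygosity for $a<1$, but we have not settled whether it holds for all $a\ge1$. Theorem 6.1 confines the singularities of a general sum to $\Sigma_f$, without showing that every critical value is singular. For a single power sum, Theorem 5.1 shows this at each point $k^{1-q}$.
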